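# Outlier Detection with Deep Random Generative Models: The Exact Phase Transition of ℓ₁ Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many Gaussian measurements ℓ₁ minimization needs to recover the output of a deep random generator when a fraction $\rho$ of them are outliers. Consider a sufficiently wide ReLU or leaky ReLU network with Gaussian weights, latent dimension $k$ and depth $d$. As $k,d\to\infty$, recovery has a sharp threshold at $m=2k\log d/I(\rho)$, where $I$ is an explicit function, positive for $\rho<0.239\ldots$. We also find the threshold for a fixed signal and a fixed outlier pattern. The reason is that the generator behaves like a random code with $d^k$ codewords. For arbitrary nondecreasing widths, $O(k\log d)$ measurements still suffice, whereas earlier guarantees for ℓ₁ recovery and for the restricted isometry property grow at least linearly in $d$.

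## 1 Introduction

When some sensors fail, the measurements of a signal $x\in\mathbb R^n$ take the form $y=Mx+e$, where $M\in\mathbb R^{m\times n}$ and $e$ has a few nonzero entries of arbitrary size. The basic question is how the number of correctable outliers depends on $m$ and on the model for $x$.

For linear models this is well understood. Candès and Tao [2] showed that ℓ₁ minimization corrects a constant fraction of outliers. Dwork, McSherry and Talwar [3] found the limiting fraction $\rho_0\approx0.239$ for Gaussian matrices, and Karmalkar and Price [4] extended it to sparse signals. Donoho and Tanner [5] computed strong (uniform) and weak (fixed pattern) thresholds for sparse recovery.

Much less is known when $x=G(z_0)$ for a $d$-layer network with input dimension $k$ and widths $n_i$. Bora et al. [6] showed that $O(kd\log n)$ measurements suffice without outliers. Lower bounds are known for specially designed weights [7, 8]. For Gaussian weights, the theory of [9, 10, 11] uses at least order $k\sum_i\log(en_i/k)$ measurements. The average region count of Hanin and Rolnick [12] points to $k\log(\sum_i n_i/k)$, which is still of order $kd$ when the widths grow geometrically. Jalal et al. [13] tolerate a small constant fraction of outliers with $O(kd\log n)$ measurements.

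Our starting point is the work of Yi, Gao, Wang, Wu and Xu [1], who view a generator as a nonlinear version of the code in [2]. They prove that ℓ₁ minimization corrects some positive fraction of outliers at any depth. Their theorems take $M=I$ and geometrically growing widths, so they use $ke^{\Omega(d)}$ observations. Their experiments use a short Gaussian $M$, a case their ℓ₁ analysis leaves open.

We settle this case for deep networks. Our contributions are: (1) the exact strong threshold $m=2k\log d/I(\rho)$; (2) the exact weak threshold, for outliers of the kind used in the experiments of [1]; (3) a general theorem on the differences $G(z)-G(z')$, which also gives their Gaussian width and restricted isometry constants; (4) an $O(k\log d)$ guarantee with no expansion assumption.

We use the weight distribution condition of [9, 10]. The decay of angles like $1/d$ is known for the limiting kernel [9, 14], and its effect on noise sensitivity is studied in [15]. The new points are a matching packing and covering of the differences, and their exact extreme-value theory. The latter follows the pattern of the random energy model [16] and uses Frieze's device [17] of boosting a second moment bound by concentration.

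Section 2 states the problem and Section 3 studies the geometry of the generator. Sections 4 and 5 prove the two thresholds. Section 6 treats arbitrary widths, and Section 7 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, and logarithms are natural. We write $\xi,\xi'$ for independent $\mathcal N(0,1)$ variables and $g$ for a standard Gaussian vector. The Gaussian width of $T$ is $\mathcal W(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$. Constants $c,C>0$ may depend on the fixed parameters $h,\rho,\alpha$ below. Asymptotic statements refer to $k,d\to\infty$ at arbitrary relative speeds, and "whp" means with probability tending to one. Standard Gaussian inequalities (isoperimetry, concentration, Dudley, Chevet, contraction) can be found in [19].

## 2 Problem Statement

Fix $h\in[0,1)$ and let $\sigma(t)=\max(t,ht)$. Let $k=n_0\le n_1\le\dots\le n_d=n$ and
$$G(z)=\sigma(H_d\,\sigma(\cdots\sigma(H_1z+\delta_1)\cdots)+\delta_d).$$
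The matrices $H_i\in\mathbb R^{n_i\times n_{i-1}}$ and $M\in\mathbb R^{m\times n}$ have independent $\mathcal N(0,1)$ entries. The biases are either all zero or, as in [1], have independent $\mathcal N(0,1)$ entries. The main text gives the proofs for zero biases, and the Appendix adds the biases.

We observe $y=MG(z_0)+e$ with $\|e\|_0\le l=\lfloor\rho m\rfloor$, and solve
$$\min_{z\in\mathbb R^k}\|MG(z)-y\|_1.\tag{1}$$
The exact thresholds assume that, for a large constant $C_0=C_0(h)$,
$$n_i\ge C_0\,i^{16}k\qquad(1\le i\le d).\tag{W}$$
This holds when each layer expands by a large constant factor, as in the ReLU theorem of [1]. It also holds for any constant width of at least $C_0d^{16}k$.

Define the set of *secants* and a 1-Lipschitz, positively homogeneous function:
$$\Sigma=\Big\{\frac{G(z)-G(z')}{\|G(z)-G(z')\|}:G(z)\ne G(z')\Big\},\qquad \Phi_l(u)=\frac1{\sqrt m}\max_{|K|\le l}\big(\|u_K\|_1-\|u_{K^c}\|_1\big).$$
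For $v=G(z)-G(z_0)$, the objective of (1) at $z$ minus its value at $z_0$ is
$$\|Mv-e\|_1-\|e\|_1\ge-\sqrt m\,\Phi_l(Mv).\tag{2}$$
Equality holds when $e$ is the restriction of $Mv$ to a maximizing $K$. This gives the recovery criterion of [1], and it reduces our task to finding the sign of $\sup_{v\in\Sigma}\Phi_l(Mv)$.

**Remarks:** Depth costs nothing for ℓ₀ minimization. The secants lie in finitely many subspaces of dimension at most $2k+1$, and almost surely any $2k+1$ rows of $M$ are injective on each of them. Hence $m\ge2k+2l+1$ suffices. The factor $\log d$ below is therefore a cost of passing from ℓ₀ to ℓ₁.

## 3 Performance Analysis: Geometry of the Generator

Assume (W) throughout this section.

### 3.1 Preliminaries

By homogeneity we may rescale $H_i$ to have entries of variance $2/((1+h^2)n_i)$. Let $G_i$ be the network formed by the first $i$ layers. Let $A_i(x)=DH_i$, where $D$ is diagonal with entry $1$ where $H_ix$ is positive and $h$ elsewhere. Then $G_i(z)=J_i(z)z$, where
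$$J_i(z)=A_i(G_{i-1}(z))\cdots A_1(z).$$
A *hybrid of length $i$* is such a product in which the first $L$ layers are evaluated at one nonzero input and the remaining layers at another, for some $0\le L\le i$.

For nonzero $x,x'$ at angle $\theta$, the Gaussian integral in [9] gives
$$Q(x,x'):=\mathbb E\,A_i(x)^TA_i(x')=I+3\gamma(R\sin\theta-\theta I),\qquad \gamma=\frac{(1-h)^2}{3\pi(1+h^2)}.\tag{3}$$
Here $\|R\|\le1$, and $R$ exchanges the unit vectors along $x$ and $x'$. For unit vectors, $\langle x,Q(x,x')x'\rangle=\cos\omega(\theta)$, where
$$\cos\omega(\theta)=\cos\theta+3\gamma(\sin\theta-\theta\cos\theta).$$
We have $0<\omega(\theta)<\theta$ on $(0,\pi]$, and $\omega(\theta)=\theta-\gamma\theta^2+O(\theta^3)$. By compactness,
$$c\le\frac1{\omega(\theta)}-\frac1\theta\le C,\qquad \frac1{\omega(\theta)}-\frac1\theta=\gamma+O(\theta).\tag{4}$$

**Lemma 1** ([10, Theorem 3.2]). *Let $\Gamma$ be an $N\times p$ standard Gaussian matrix and $P_x=\operatorname{diag}(\Gamma x>0)$. Suppose $0<\epsilon<1/2$ and $N\ge Cp\epsilon^{-2}\log(1/\epsilon)$. With probability at least $1-e^{-cp}$, for all nonzero $x,x'$, the matrix $N^{-1}\Gamma^TP_xP_{x'}\Gamma$ is within $\epsilon$ of its mean in operator norm.*

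Put $\nu_i=n_i/k$ and $\epsilon_i=\nu_i^{-1/4}\le C_0^{-1/4}i^{-4}$.

**Lemma 2.** *With probability at least $1-\exp(-k\nu_1^{1/4})$, the following holds for every $i$ and every sum $E$ of the ranges of three hybrids of length $i-1$. For all nonzero $x,x'\in E$ and all $u,u'\in E$,*
$$|\langle A_i(x)u,A_i(x')u'\rangle-\langle u,Q(x,x')u'\rangle|\le\epsilon_i\|u\|\|u'\|.$$

*Proof.* Once the activation pattern of the earlier layers is fixed, the preactivations of layer $i$ are $n_i$ linear forms on $\mathbb R^k$. By Sauer's lemma, the first $i$ layers therefore have at most
$$T_i=(e\nu_i)^{ki}$$
activation patterns. So there are at most $\exp(Cki\log\nu_i)$ spaces $E$, and they are independent of $H_i$.

Fix $E$. The restriction of $H_i$ to $E$ is a Gaussian matrix with at most $3k$ columns. Append independent columns until there are $p=\lceil k\nu_i^{1/3}\rceil$. Write $D=hI+(1-h)P_x$ and expand the inner product. Lemma 1 with accuracy $\epsilon_i/10$ handles the terms containing a projection. The usual singular value bound handles the remaining term.

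The failure probability for $E$ is at most $3\exp(-ck\nu_i^{1/3})$. Since $i\le\nu_i^{1/16}$, a union bound leaves at most $\exp(-3k\nu_i^{1/4})$ for layer $i$. Sum over $i$, using $\nu_i^{1/4}\ge\max(i,\nu_1^{1/4})$. ∎

Until Section 6 we fix a generator with this property. Taking $x=x'$ shows inductively that every hybrid changes lengths by a factor in $[0.9,1.1]$.

Let $x,x'\in E$ be nonzero and at angle $\theta<\pi$. Put $\Delta=x-x'$ and $x_s=x'+s\Delta$. Since $\sigma(H_ix)-\sigma(H_ix')=\int_0^1A_i(x_s)\Delta\,ds$,
$$\|\sigma(H_ix)-\sigma(H_ix')\|^2=\int_0^1\!\!\int_0^1\langle\Delta,Q(x_s,x_t)\Delta\rangle\,ds\,dt+O(\epsilon_i\|\Delta\|^2).\tag{5}$$
The double integral is the mean of the left side for deterministic $x,x'$. It therefore equals $\|x\|^2+\|x'\|^2-2\|x\|\|x'\|\cos\omega(\theta)$. By (3), it is also $(1+O(\theta))\|\Delta\|^2$.

### 3.2 A Large Simplex in the Range

**Lemma 3.** *Let $z,z'\neq0$ be at angle $\theta_0>0$, and let $\theta_i$ be the angle between $G_i(z)$ and $G_i(z')$. Then*
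$$\frac1{\theta_i}\asymp\frac1{\theta_0}+i,\qquad \frac1{\theta_d}=\gamma d+O\Big(\frac1{\theta_0}+\log d\Big).$$
*In particular, $G$ is injective.*

*Proof.* Write $\omega=\omega(\theta_{i-1})$. We claim the relative estimate $\theta_i=(1+O(\epsilon_i))\,\omega$.

Lemma 2 gives $\cos\theta_i=\cos\omega+O(\epsilon_i)$. This proves the claim when $\theta_{i-1}\ge1$, since $\omega$ is then bounded away from $0$ and $\pi$.

When $\theta_{i-1}<1$, the same estimate gives $\theta_i<1.1$. Let $x,x'$ be the unit vectors along $G_{i-1}(z),G_{i-1}(z')$. Since $\omega\asymp\theta_{i-1}$, equation (5) gives, uniformly in $t>0$,
$$\|\sigma(H_ix)-t\sigma(H_ix')\|^2=(1+O(\epsilon_i))(1+t^2-2t\cos\omega).$$
Minimizing over $t$ yields $\sin^2\theta_i=(1+O(\epsilon_i))\sin^2\omega$, which proves the claim.

The first assertion now follows from (4) and the summability of $\epsilon_i$. Substituting it back gives
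$$\theta_i^{-1}-\theta_{i-1}^{-1}=\gamma+O(1/i)+O\big(\epsilon_i(\theta_0^{-1}+i)\big).$$
Summing over $i$ gives the second. ∎

Put $\theta_*=(\log d)/d$. Let $z_1,\dots,z_N$ be a maximal set of unit vectors at mutual angles at least $\theta_*$, where $z_1$ may be prescribed. Comparing volumes of caps gives $\log N=(1+o(1))k\log d$. Define
$$x(z)=\frac{G(z)}{\|G(z)\|},\qquad \bar x=\frac1N\sum_a x(z_a),\qquad \kappa=\frac1{\sqrt2\,\gamma d},\qquad b(z)=\frac{x(z)-\bar x}{\kappa}.$$

**Lemma 4.** *Uniformly over $z,z'$ at angle at least $\theta_*$, the Gram matrix of $\bar x,b(z),b(z')$ is $I+o(1)$.*

*Proof.* By Lemma 3, the quantity $D(z,z')=\|x(z)-x(z')\|^2/\kappa^2$ is always $O(1)$. It equals $2+o(1)$ when the angle is at least $\theta_*/2$. At most one $z_a$ is closer than $\theta_*/2$ to a given $z$. Hence each average in the identity
$$2\langle b(z),b(z')\rangle=\operatorname{avg}_aD(z,z_a)+\operatorname{avg}_aD(z',z_a)-\operatorname{avg}_{a,a'}D(z_a,z_{a'})-D(z,z')$$
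is $2+o(1)$. This gives $\|b(z)\|=1+o(1)$ and $\langle b(z),b(z')\rangle=o(1)$.

Finally, $\langle x(z),b(z)\rangle=\frac\kappa2\operatorname{avg}_aD(z,z_a)=o(1)$, and $\|x(z)-\bar x\|=o(1)$. ∎

Each $x(z_a)$ lies in the range of $G$, by homogeneity. So the range contains an almost regular simplex with $d^{(1+o(1))k}$ vertices.

### 3.3 Covering the Secants

We now show that, on the exponential scale, there are no more secants than this simplex has edges. For a fixed $z_0\ne0$, let $\Sigma_0$ be the set of secants along $G(z)-G(z_0)$. Split it into $\Sigma_0^{\rm near}$ and $\Sigma_0^{\rm far}$ according to whether the angle between $z$ and $z_0$ is less than $\theta_*$. We may always take both inputs nonzero, because $G(z)-G(0)$ is a positive multiple of $G(z)-G(z/2)$.

**Lemma 5.** *For $0<\varepsilon\le1$, the set $\Sigma$ has an $\varepsilon$-net of size at most $d^{2k}\exp(Ck\varepsilon^{-3/2})$. The factor $d^{2k}$ can be replaced by $d^k$ for $\Sigma_0$, and by $(1+\log d)^k$ for $\Sigma_0^{\rm near}$.*

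*Proof.* We enumerate the patterns of the narrow layers and approximate the other layers. Put $r=c\varepsilon^2$ with $c$ small, and let $L$ be the number of layers with $\nu_i\le r^{-8}$. By (W), $L\le r^{-1/2}$. Thus the first $L$ layers have at most $\exp(Ck\varepsilon^{-3/2})$ patterns. For $i>L$ we have $\epsilon_i\le ri^{-2}$.

For a unit vector $w$, put $B(w)=A_d(G_{d-1}(w))\cdots A_{L+1}(G_L(w))$. Let $\mathcal C_w$ be the convex cone of vectors within angle $2r/d$ of $w$.

Take $z\in\mathcal C_w$ and a unit vector $u$. Let $u_i=J_i(z)u$. Let $\tilde u_i$ be the image of $u$ under the hybrid that switches from $z$ to $w$ after layer $L$. By Lemma 3, the angle between $G_i(z)$ and $G_i(w)$ is $O(r/d)$. Lemma 2 and (3) then give, for $i>L$,
$$\|u_i-\tilde u_i\|^2\le\|u_{i-1}-\tilde u_{i-1}\|^2+C(r/d+\epsilon_i).$$
Hence $\|J_d(z)-B(w)J_L(z)\|\le C\sqrt r$. Integrating along a segment, we obtain for $z,z'\in\mathcal C_w$
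$$\|G(z)-G(z')-B(w)(G_L(z)-G_L(z'))\|\le C\sqrt r\,\|z-z'\|.\tag{6}$$

Fix a maximal set of unit vectors at mutual angles at least $r/d$. It has at most $(Cd/r)^k$ points. Given $z,z'$, let $w,w'$ be its points nearest to their directions.

*Case 1: the angle between $z$ and $z'$ is at most $r/d$.* Both inputs lie in $\mathcal C_w$, so (6) applies, and we reset $w'=w$. By (5), layer $i$ multiplies their squared distance by $1+O(r/d+\epsilon_i)$. Hence $\|G(z)-G(z')\|\ge c\|z-z'\|$.

*Case 2: the angle exceeds $r/d$.* Apply (6) to $z$ and $\|z\|w$, noting that $G(w)=B(w)G_L(w)$. This gives
$$\|G(z)-B(w)G_L(z)\|\le Cr^{3/2}\|z\|/d,$$
and likewise for $z'$ and $w'$. Lemma 3 gives $\|G(z)-G(z')\|\ge c(r/d)\max(\|z\|,\|z'\|)$.

In both cases the secant is within $C\sqrt r\le\varepsilon/4$ of
$$\operatorname{range}B(w)J_L(z)+\operatorname{range}B(w')J_L(z').$$
There are at most $(Cd/r)^{2k}\exp(Ck\varepsilon^{-3/2})$ such spaces. The unit ball of each has an $\varepsilon/4$-net of size $(C/\varepsilon)^{2k}$. This proves the bound for $\Sigma$.

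If $z'=z_0$, only $w$ varies freely. If moreover $z$ is within angle $\theta_*$ of $z_0$, there are at most $(C(1+\log d)/r)^k$ choices of $w$. ∎

Dudley's inequality now gives, for $d\ge2$,
$$\mathcal W(\Sigma)\le C\sqrt{k\log d}.\tag{7}$$

From here on, put
$$S=2k\log d,\qquad \varepsilon=(\log d)^{-1/2}.$$
At this scale the factor $\exp(Ck\varepsilon^{-3/2})$ is $e^{o(S)}$. By the inequalities of Chevet and Dudley, the supremum of $\|M(v-v')\|$ over $v,v'\in\Sigma$ with $\|v-v'\|\le\varepsilon$ has mean at most $C(\varepsilon\sqrt m+\varepsilon\sqrt S+\sqrt k)$. So if $m=O(S)$, then whp
$$\|M(v-v')\|=o(\sqrt S)\quad\text{for all }v,v'\in\Sigma\text{ with }\|v-v'\|\le\varepsilon.\tag{8}$$

## 4 Recovery Threshold of ℓ₁ Minimization for Arbitrary Signals and Outliers

Let $\rho_0=\mathbb P(|\xi|>\sqrt{2\log2})\approx0.239$. Define
$$\psi_{\lambda,\mu}(t)=\rho\mu+\max(\lambda|t|-\mu,\,-\lambda|t|),\qquad I(\rho)=-\min_{\lambda,\mu\ge0}\log\mathbb E\,e^{\psi_{\lambda,\mu}(\xi)}.$$
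This is a convex problem in two variables. Numerically, $I(0.1)\approx0.45$.

**Theorem 6** (main theorem). *Assume (W), fix $0<\rho<\rho_0$, and let $m/(k\log d)\to\alpha\in(0,\infty)$. Then $I(\rho)>0$, and the following hold whp.*

*(a) If $\alpha>2/I(\rho)$, then $z_0$ is the unique solution of (1), for every $z_0$ and every $e$ with $\|e\|_0\le\rho m$. If noise $\eta$ is added to $y$, every $\hat z$ whose objective is at most that of $z_0$ satisfies $\|G(\hat z)-G(z_0)\|\le C\|\eta\|_1/m$.*

*(b) If $\alpha<2/I(\rho)$, there are $z_0$ and $e$ with $\|e\|_0\le\rho m$ for which $z_0$ is not a solution of (1).*

The proof goes through an intermediate theorem. It says that, for extreme values, $M\Sigma$ behaves like $d^{2k}$ independent Gaussian vectors. For $\Phi:\mathbb R^m\to\mathbb R$, let
$$q_\Phi(s)=\sup\{t:\mathbb P(\Phi(g)\ge t)\ge e^{-s}\}.$$

**Theorem 7.** *Assume (W) and $1\le m=O(S)$. For any deterministic 1-Lipschitz functions $\Phi:\mathbb R^m\to\mathbb R$, whp*
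$$\sup_{v\in\Sigma}\Phi(Mv)=q_\Phi(S)+o(\sqrt S).$$

The upper bound is a union bound over the net. The lower bound uses the edges of the simplex. Edges that share a vertex have correlation about $\pm1/2$, and we control them by truncation and hypercontractivity.

*Proof (of Theorem 7).* Write $q=q_\Phi$. Define $t_s$ by $\mathbb P(\xi\ge t_s)=e^{-s}$, so that $t_s\sim\sqrt{2s}$. For $s\le s'$, Gaussian isoperimetry applied to $\{\Phi\ge q(s')\}$ gives $0\le q(s')-q(s)\le t_{s'}-t_s$. Therefore
$$q((1+o(1))S)=q(S)+o(\sqrt S).\tag{9}$$

*Upper bound.* The net of Lemma 5 has $e^{(1+o(1))S}$ points, and $Mv$ is standard Gaussian at each of them. A union bound, (9) and (8) give the claim.

*Lower bound.* Put $p=N^{-2}\exp(S^{2/3})=e^{-(1+o(1))S}$. By (9), there is a set $A\subset\mathbb R^m$ of Gaussian measure $p$ on which $\Phi\ge q(S)-o(\sqrt S)$. The set
$$B_0=\{(u,u'):(u-u')/\sqrt2\in A\}$$
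also has Gaussian measure $p$. Its sections have measures $p_1(u)$ and $p_1(-u')$, where $p_1(u)=\mathbb P((u+g)/\sqrt2\in A)$.

Nelson's inequality [18] says that the Gaussian noise operator with correlation $1/\sqrt2$ is a contraction from $L^{1+\tau}$ to $L^{1+2\tau}$. Thus $\mathbb E\,p_1(g)^{1+2\tau}\le p^{(1+2\tau)/(1+\tau)}$. With $\tau=S^{-1/2}$, this gives
$$\mathbb E\big[p_1(g);\,p_1(g)>Np\big]\le p\cdot p^{-\tau^2}(N^2p)^{-\tau}=p\cdot O(1)\,e^{-S^{1/6}}=o(p).$$
Remove from $B_0$ all sections, in either variable, of measure above $Np$. Remove also all pairs with $\max(\|u\|,\|u'\|)>C\sqrt S$. For large $C$, the remaining set $B$ has measure at least $p/2$, and all its sections have measure at most $Np$.

Put $X_a=Mb(z_a)$ and
$$Z=\sum_{a\le N/2<a'}\mathbf 1_B(X_a,X_{a'}).$$
Suppose first that the $X_a$ were independent standard Gaussian vectors. Then $\mathbb EZ\ge cN^2p$. Separating equal, adjacent and disjoint pairs of edges,
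$$\mathbb EZ^2\le N^2p+2N^3p\cdot Np+N^4p^2\le4(N^2p)^2.$$

By Lemma 4, any four or fewer of the actual $X_a$ have covariance $\Gamma\otimes I_m$ with $\Gamma=I+o(1)$. Where their norms are at most $C\sqrt S$, their joint density is within a factor $e^{o(S)}$ of the independent one. So both moment bounds hold up to such factors, and
$$\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-o(S)}.$$

If $(X_a,X_{a'})\in B$, the secant $v$ along $b(z_a)-b(z_{a'})$ satisfies $\|Mv-(X_a-X_{a'})/\sqrt2\|=o(\sqrt S)$. Hence $\sup_\Sigma\Phi(Mv)\ge q(S)-o(\sqrt S)$ with probability at least $e^{-o(S)}$.

This supremum is a 1-Lipschitz function of $M$. By Gaussian concentration, its median is at least $q(S)-o(\sqrt S)$, and a bound of the same form holds whp. ∎

*Proof (of Theorem 6).* Choose $t_\rho$ with $\mathbb P(|\xi|>t_\rho)=\rho$. Since $\rho<\rho_0$,
$$\mathbb E\,\psi_{1,2t_\rho}(\xi)=\sqrt{2/\pi}\,\big(2e^{-t_\rho^2/2}-1\big)<0.\tag{10}$$
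The convex function $(\lambda,\mu)\mapsto\log\mathbb Ee^{\psi_{\lambda,\mu}(\xi)}$ vanishes at the origin and, by (10), takes negative values. It is nonnegative on the axes and tends to infinity along every ray in the quadrant. So it has a minimizer with $\lambda,\mu>0$, and $I=I(\rho)>0$. Write $\psi=\psi_{\lambda,\mu}$.

(a) For all $\lambda',\mu'\ge0$, the bound $l\le\rho m$ gives
$$\lambda'\sqrt m\,\Phi_l(u)\le\sum_j\psi_{\lambda',\mu'}(u_j).\tag{11}$$
Chernoff's bound yields $\mathbb P(\Phi_l(g)\ge-s\sqrt m)\le e^{-m(I-\lambda s)}$. Since $S/m\to2/\alpha<I$, we get $q_{\Phi_l}(S)\le-c\sqrt m$.

By Theorem 7, whp the right side of (2) is at least $cm\|v\|$ for every difference $v$. Together with the injectivity of $G$, this proves uniqueness. Noise changes each objective value by at most $\|\eta\|_1$, which gives the error bound.

(b) Let $P$ have density $e^{\psi+I}$ with respect to $\mathcal N(0,1)$. Let $Y\sim P$ and $t=\mu/(2\lambda)$. The first-order conditions at the minimizer are
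$$\mathbb P(|Y|>t)=\rho,\qquad \mathbb E[|Y|;|Y|>t]=\mathbb E[|Y|;|Y|\le t].$$
They imply $\mathbb E\psi(Y)=0$. So the relative entropy of $P$ with respect to $\mathcal N(0,1)$ is $I$.

Let $P_s$ be the law of $Y+s\operatorname{sign}(Y)\mathbf 1_{|Y|>t}$. Its relative entropy is
$$I_s=I+\mathbb E\big[s|Y|+s^2/2;\,|Y|>t\big].$$
Fix $s>0$ with $I_s<2/\alpha$.

Under $P_s^{\otimes m}$, whp there are $\rho m+o(m)$ coordinates of magnitude above $t$. Their ℓ₁ mass exceeds that of the others by $s\rho m+o(m)$. Moving $o(m)$ coordinates between the two groups changes this by $o(m)$, so whp $\Phi_l\ge s\rho\sqrt m/2$. Changing measure back to the Gaussian,
$$\mathbb P\big(\Phi_l(g)\ge s\rho\sqrt m/2\big)\ge e^{-m(I_s+o(1))}\ge e^{-S}.$$
By Theorem 7, whp some secant has $\Phi_l(Mv)>0$. The equality case of (2) supplies $z_0$ and $e$. ∎

Theorem 7 also answers the corresponding questions without outliers.

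**Corollary 8.** *Under (W), the following hold whp.*

1. *$\mathcal W(\Sigma)=(2+o(1))\sqrt{k\log d}$.*
2. *If $m/(k\log d)\to\alpha\in(0,\infty)$, the infimum and supremum of $\|Mv\|^2/m$ over $\Sigma$ are within $o(1)$ of the two roots of $t-1-\log t=4/\alpha$.*
3. *Every map from the range of $G$ into $\mathbb R^m$ with bi-Lipschitz distortion $D$ has $m\ge(1-o(1))\,k\log d/\log(1+3D)$.*

*Proof.* For the first claim, take $m=1$ and $\Phi(u)=u$, and use concentration. For the second, take $\Phi(u)=\pm\|u\|$ and use the $\chi^2$ rate function $(t-1-\log t)/2$. For the third, packing balls around the images of the simplex gives $N\le(1+3D)^m$. ∎

## 5 Recovery Threshold of ℓ₁ Minimization for a Fixed Signal

The experiments in [1] put large positive outliers at positions independent of $M$. We show that the factor $\log d$ is needed in that setting too. For $0<\rho<1$, put
$$f(\lambda)=\frac{\rho\lambda^2}2+(1-\rho)\,\mathbb E_{\xi'}\log\mathbb E_\xi\, e^{-\lambda|\xi+\xi'|},\qquad I_{\rm w}(\rho)=-\min_{\lambda\ge0}f(\lambda).$$
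The function $f$ is strictly convex, with $f(0)=0$, $f'(0)<0$ and $f(\lambda)\to\infty$. So it has a minimizer $\lambda_*>0$, and $I_{\rm w}(\rho)>0$.

**Theorem 9.** *Assume (W), zero biases, and $m/(k\log d)\to\alpha\in(0,\infty)$. Fix $z_0\ne0$, a set $K$ of size $\lfloor\rho m\rfloor$, and signs on $K$, independently of $M$. The following hold whp.*

*(a) If $\alpha>1/I_{\rm w}(\rho)$, then $z_0$ is the unique solution of (1) for every $e$ with this support and these signs.*

*(b) If $\alpha<1/I_{\rm w}(\rho)$, then $z_0$ is not a solution once the nonzero entries of such an $e$ are all large enough in magnitude.*

*Proof.* By symmetry, take the signs positive. Put
$$\Phi(u)=m^{-1/2}\Big(\sum_{j\in K}u_j-\sum_{j\notin K}|u_j|\Big).$$
Then (2) holds with $\Phi$ in place of $\Phi_l$, with equality for large outliers. We need the sign of $\sup_{\Sigma_0}\Phi(Mv)$. Take $z_1=z_0/\|z_0\|$ in Section 3.2.

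(a) By (8), it suffices to prove $\Phi(Mv)\le-c\sqrt m$ on $\varepsilon$-nets chosen inside $\Sigma_0^{\rm near}$ and $\Sigma_0^{\rm far}$. The first net has $e^{o(m)}$ points, and $\mathbb E\Phi(g)\le-c\sqrt m$. Concentration and a union bound handle it.

Let $V=\operatorname{span}(\bar x,b(z_0))$. Each $v\in\Sigma_0^{\rm far}$ is proportional, for some $t>0$, to
$$(t-1)\bar x+t\kappa\,b(z)-\kappa\,b(z_0).$$
Cauchy–Schwarz gives $(t-1)^2+\kappa^2\ge t^2\kappa^2/(1+\kappa^2)$. So Lemma 4 shows that $\beta=\operatorname{dist}(v,V)$ satisfies $\beta^2\le1/2+o(1)$.

Let $u$ be the projection of $v$ on $V$. Given $M|_V$, the vector $Mv$ is distributed as $Mu+\beta g$. Consider
$$\Lambda(u,\beta)=\frac1m\log\mathbb E_g\exp\big(\lambda_*\sqrt{2m}\,\Phi(Mu+\beta g)\big),\qquad \|u\|^2+\beta^2=1.$$
This is an average of $m$ independent terms. Whp it is $O(1)$-Lipschitz in $(u,\beta)$, which ranges over a compact two-dimensional set. It is therefore uniformly within $o(1)$ of its mean whp.

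By Jensen's inequality, this mean is nondecreasing in $\beta$: increasing $\beta$ moves an independent Gaussian component inside the logarithm. At $\beta^2=1/2$ the mean is $f(\lambda_*)+o(1)$. Hence, uniformly over $v\in\Sigma_0^{\rm far}$,
$$\mathbb P\big(\Phi(Mv)\ge-s\sqrt m\;\big|\;M|_V\big)\le\exp\big(-m(I_{\rm w}-\sqrt2\lambda_*s-o(1))\big).$$
The net has at most $\exp((1/\alpha+o(1))m)$ points. A union bound with small $s>0$ proves (a).

(b) Choose $\lambda>\lambda_*$ so close to $\lambda_*$ that $\lambda f'(\lambda)-f(\lambda)<1/\alpha$. Note that $f'(\lambda)>0$. Given $u$, tilt the law of $g$ by $\exp(\lambda\sqrt m\,\Phi(g-u))$.

For $u$ in a set of Gaussian measure $1-o(1)$, the law of large numbers gives two facts. The log normalizer is $m(f(\lambda)+o(1))$, and whp under the tilted law $\Phi(g-u)=(f'(\lambda)+o(1))\sqrt m$. For these $u$,
$$\mathbb P_g\big(\Phi(g-u)\ge f'(\lambda)\sqrt m/2\big)\ge e^{-m(\lambda f'(\lambda)-f(\lambda)+o(1))}\ge2/N.$$

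Discard vectors of norm above $C\sqrt S$ and trim the sections. We obtain a set $B$ of pairs $(u,u')$ on which $\Phi(u'-u)\ge c\sqrt m$. Its sections have measure exactly $1/N$ for $u$ in a set of measure at least $1/2$, and are empty otherwise.

For independent standard Gaussian $X_a$, the count $Z=\sum_{a\ge2}\mathbf 1_B(X_1,X_a)$ would have $\mathbb EZ\ge1/4$ and $\mathbb EZ^2\le2$. The density comparison in the proof of Theorem 7 gives $\mathbb P(Z>0)\ge e^{-o(S)}$ for $X_a=Mb(z_a)$. The directions of $b(z_a)-b(z_1)$ lie in $\Sigma_0$. Concentration, as before, shows that whp $\sup_{\Sigma_0}\Phi(Mv)>0$. ∎

## 6 Recovery Guarantees for Generative Models of Arbitrary Width

Without (W), the generator need not be injective, but the signal itself is still recovered.

**Theorem 10.** *Let $d\ge2$, and let $k\le n_1\le\dots\le n_d$ be arbitrary. With probability at least $1-2e^{-k}$,*
$$\mathcal W(\Sigma)\le C\sqrt{k\log d}.$$
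*For such a generator, let $0<\rho<\rho_0$ and $m\ge Ck\log d$. With probability at least $1-e^{-cm}$ over $M$, every solution $\hat z$ of (1) satisfies $G(\hat z)=G(z_0)$, for all $z_0$ and all $e$ with $\|e\|_0\le\rho m$.*

For the narrow layers we use a count in the spirit of [12].

**Lemma 11.** *Suppose the first $L\ge1$ layers have $U$ neurons in total. The nonzero outputs of $G_L$ lie in a union of subspaces of dimension at most $k$, whose expected number is at most $(eU/k)^k$.*

*Proof.* Freeze an activation pattern. The preactivations become $U$ linear forms on $\mathbb R^k$. Call the pattern realized if some input gives all these forms the prescribed strict signs.

Replace $H_i$ by $O_iH_iO_{i-1}$, where the $O_i$ are diagonal sign matrices and $O_0=I$. This preserves the law of the weights and multiplies the frozen forms by arbitrary signs. Any $U$ forms attain at most $(eU/k)^k$ sign vectors. So the pattern is realized with probability at most $2^{-U}(eU/k)^k$. Sum over the $2^U$ patterns.

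Almost surely, every input outside finitely many hyperplanes has either zero output or only nonzero preactivations. By continuity, the ranges of the linear maps of the realized patterns contain all nonzero outputs. ∎

*Proof (of Theorem 10).* Let $L$ be the number of layers with $n_i<C_1d^{16}k$, where $C_1\ge2C_0$ is large. By Lemma 11 and Markov's inequality, with probability at least $1-e^{-k}$ the range of $G_L$ lies in at most $T=(e^2C_1d^{17})^k$ subspaces of dimension at most $k$.

Condition on these layers, and let $E$ be a sum of two of the subspaces. If $L=d$, the unit sphere of $E$ has width at most $\sqrt{2k}$.

Otherwise, restrict the remaining layers to $E$ and pad the input dimension to $2k$. This is a Gaussian generator satisfying (W). By Lemma 2 and (7), its secants have width at most $C\sqrt{k\log d}$, except with probability
$$\exp\big(-2k(C_1/2)^{1/4}d^4\big)\le e^{-k}T^{-2}.$$
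Taking a union of $T^2$ sets of unit vectors adds at most $C\sqrt{\log T}$ to the largest width. This proves the first claim.

The function $\psi=\psi_{1,2t_\rho}$ is 1-Lipschitz. By symmetrization, contraction and concentration, with probability at least $1-e^{-s^2m/2}$,
$$\sup_{v\in\Sigma}\frac1m\sum_j\psi((Mv)_j)\le\mathbb E\psi(\xi)+\frac{4\mathcal W(\Sigma)}{\sqrt m}+s.$$
By (10), the right side is negative for small $s$ and $m\ge Ck\log d$. Now apply (11) and (2). ∎

## 7 Conclusions

The secants of a wide, deep Gaussian generator have the extreme values of $d^{2k}$ independent directions. This determines the strong and weak thresholds of ℓ₁ outlier correction. It also shows that order $k\log d$ measurements are necessary and sufficient for a restricted isometry on the range.

The results concern global minimizers of (1) and make no claim about the time needed to find them. The exact thresholds are asymptotic in $k$ and $d$, and lower-order terms may dominate at small depth. The exponent 16 in (W) is not optimized, and the exact threshold for narrower networks remains open.

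## Appendix: Gaussian Biases

We extend Theorems 6, 7 and 10 and Corollary 8 to Gaussian biases, enlarging the constants if necessary. Replace layer $i$ by the homogeneous map
$$(x,t)\mapsto\sqrt{\frac{2}{(1+h^2)n_i}}\;\big(\sigma(H_ix+\delta_it),\,t\big),$$
omitting the extra output coordinate in the last layer. This defines a network $\tilde G$ on $\mathbb R^{k+1}$, and $G(z)$ is a fixed positive multiple of $\tilde G(z,1)$.

*Upper bounds.* The matrix $[H_i\ \delta_i]$ is standard Gaussian. The extra coordinate adds to $A_i$ one deterministic row of squared norm at most $2/n_i$, which is absorbed in the error $\epsilon_i$ of Lemma 2. Lemmas 3 and 5 use only Lemma 2, homogeneity and the pattern count. So they hold for $\tilde G$, with $k+1$ in place of $k$. Lemma 11 holds too, if we also replace $\delta_i$ by $O_i\delta_i$. Every secant of $G$ is a secant of $\tilde G$, so all upper bounds carry over.

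*Lower bounds.* These use only the simplex, which must now lie in the range of $\tilde G(\cdot,1)$. The map $\tilde G$ changes lengths by a factor in $[0.9,1.1]$. By continuity, there are $s_a\in[1,2]$ with $\|\tilde G(s_az_a,1)\|=2$. The inputs $(s_az_a,1)$ are at mutual angles at least $c\theta_*$. By Lemma 3, their outputs are at mutual distances $(2+o(1))/(\gamma d)$. After centering and rescaling, the identity in the proof of Lemma 4 shows that they have pairwise inner products $o(1)$ and norms $1+o(1)$. The rest of each proof is unchanged. ∎
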